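\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\incl}{\sqsubseteq}
\newcommand{\eps}{\varepsilon}
\newcommand{\liff}{\leftrightarrow}

\title{First Order Partitions of Logical Space, Syntactically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the partition theory, a question denotes an equivalence relation between possible worlds. Shan and ten Cate (2002) translated each question into a first order sentence about two worlds, and showed that its answers are, up to equivalence, the formulas built from its instances. But many first order sentences about two worlds define equivalence relations without being translations of such questions.

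We characterize all of these sentences, where transitivity and entailment are required on all domains, finite or infinite. A sentence defines a preorder iff there is a \emph{nested question}, with four degrees of truth, that puts related worlds at distance at most one and unrelated worlds at the maximal distance. One such relation entails another iff the second is expressed by a \emph{development} of a question for the first, and answers are characterized in the same way. The proofs rest on an interpolation theorem for three or more sentences whose vocabularies overlap in a cycle. We also show that the nesting cannot be bounded and that the tolerance of one degree cannot be removed.
\end{abstract}

\section{First order partitions}
\label{s:partitions}

Groenendijk and Stokhof (1984) identify the meaning of a question with the way it divides logical space: two worlds share a cell when the question has the same complete answer in both. We first recall the first order version of their theory (Groenendijk 1999), and then enlarge it.

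Fix a finite vocabulary $L$, with equality $\approx$, in which every symbol is marked as rigid or non-rigid. A \emph{world} is an $L$-structure. Worlds are only compared when they have the same domain and agree on the rigid symbols. Let $\phi^*$ be $\phi$ with its non-rigid symbols primed. A pair of worlds $(w,v)$ is then a structure for $L\cup L^*$, and the question $?\phi$ puts $w$ and $v$ in one cell iff the pair satisfies
\begin{equation}\label{e:flat}
\forall\vec x\,(\phi\liff\phi^*).
\end{equation}
Shan and ten Cate (2002) applied Craig's interpolation theorem to this translation. They showed that $?\phi$ entails $?\psi$ iff $\psi$ is equivalent to a \emph{development} of $\phi$: a formula made from instances of $\phi$ and rigid identities by connectives and quantifiers.

Their translation suggests a converse problem, because sentences of other forms also divide logical space. Someone who asks \emph{Which groups of people form a committee?} need not care which committee has which members. Someone who asks \emph{Who is on duty when, in the long run?} does not care about any initial stretch of time. With $\leq$ a rigid linear order, the corresponding relations are
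\begin{gather}
\forall y\exists y'\forall z(Ryz\liff R'y'z)\land\forall y'\exists y\forall z(Ryz\liff R'y'z),\label{e:groups}\\
\exists t\,\forall t'\geq t\;\forall x\,(Dt'x\liff D't'x).\label{e:longrun}
\end{gather}

\begin{definition}[Partitions, entailment, answers]
A \emph{context} is an $L$-sentence $\chi$. A sentence $\eps$ of $L\cup L^*$ defines a relation $\eps(w,v)$ between the worlds that satisfy $\chi$. It is a \emph{first order preorder} given $\chi$ if this relation is reflexive and transitive, for every domain and every interpretation of the rigid symbols. It is a \emph{first order partition} if the relation is also symmetric.

We write $\delta\models_\chi\eps$ for $\delta,\chi,\chi^*\models\eps$. An $L$-formula $\psi(\vec y)$ is an \emph{answer} to $\delta$ given $\chi$ if $\delta\models_\chi\forall\vec y(\psi\to\psi^*)$.
\end{definition}

\noindent
For symmetric $\delta$, the last condition says that $\delta$ entails the question $?\psi$.

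First order partitions include all the partition questions of inquisitive first order logic (see Section~\ref{s:entailment}). Benedikt and Hrushovski (2024) have begun to classify them under the name of \emph{definable model equivalence relations}. They study the relations of agreeing on first order formulas, on formulas of continuous logic, and on nested families of sets as in~\eqref{e:groups}, and they obtain characterizations under hypotheses such as low quantifier complexity. For nested sets there is also a definability theorem in the style of Beth, due to Benedikt, Pradic and Wernhard (2024).

We know of no earlier form that is shared by \emph{all} first order partitions. Without one, there is no formula whose instances could be developed into answers. Section~\ref{s:form} provides such a form, Section~\ref{s:entailment} uses it to characterize entailment and answerhood, and Section~\ref{s:comparing} shows that its new ingredients are needed.

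\section{A syntactic characterization of partitions}
\label{s:form}

It is convenient to let a variable range over individuals, over the bits $0$ and $1$, or over tuples of these of a fixed type. Formally these are extra sorts, and $0$, $1$ and the projections count as logical symbols. They add no expressive power, since a quantifier over a bit abbreviates a conjunction or a disjunction.

\begin{definition}[Abstracts]
An \emph{abstract} of \emph{depth} $k$ is an expression
\[
\Q_1y_1\cdots\Q_ky_k\,\{z\mid\phi\},
\]
where each $\Q_l$ is $\E$ or $\A$, and the \emph{matrix} $\phi$ is a first order formula with free variables among $\vec y,z$. Its \emph{shape} consists of the list $\Q_1,\dots,\Q_k$ and the sorts of $\vec y,z$. For abstracts $s,t$ of one shape, with prefixes renamed apart, the \emph{inclusion} $s\incl t$ is the first order sentence given by
\begin{align*}
\{z\mid\phi\}\incl\{z\mid\psi\}&\;=\;\forall z(\phi\to\psi),\\
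\E y\,s\incl\E y'\,t&\;=\;\forall y\exists y'(s\incl t),\\
\A y\,s\incl\A y'\,t&\;=\;\forall y'\exists y(s\incl t).
\end{align*}
We write $s(w)\incl t(v)$ if $(w,v)$ satisfies $s\incl t^*$.
\end{definition}

\noindent
The last two clauses are the familiar Hoare and Smyth orderings of sets. We read them as a game. At $\E$, Spoiler picks a value on the left and Duplicator replies on the right. At $\A$, he picks on the right and she replies on the left. She wins if the final set on the left is contained in the one on the right. Inclusion is reflexive because she can copy, and transitive because her strategies compose.

For example, $?Px$ and~\eqref{e:longrun} are the relations $s\incl s^*$ for
\begin{equation}\label{e:examples}
\{(x,b)\mid Px\liff b\approx1\}
\quad\text{and}\quad
\A t\,\{(t',x,b)\mid t\leq t'\land(Dt'x\liff b\approx1)\}.
\end{equation}
A conjunction of inclusions is an inclusion: concatenate the prefixes and take the disjoint union of the sets. A reversed inclusion is one too: exchange $\E$ with $\A$ and negate the matrices. Hence~\eqref{e:groups} also has the form $s\incl s^*$. To reach all partitions we need degrees as well.

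\begin{definition}[Questions]
Let $N\geq2$. A \emph{graded formula} on \emph{scale} $N$ is a list $\phi=(\phi^1,\dots,\phi^N)$ of formulas with $\phi^{j+1}\models\phi^j$. Its \emph{degree}, at a world and an assignment, is the number of its true members. A \emph{question} $q$ is an abstract with a graded matrix.

The \emph{distance} $d_q(w,v)$ is the least $j\geq0$ such that Duplicator, playing with $w$ on the left and $v$ on the right, can keep her \emph{loss} at most $j$. This means that at the end, for every $z$, the left degree exceeds the right degree by at most $j$. The question $q$ \emph{expresses} $\eps$ given $\chi$ if, for all worlds satisfying $\chi$,
\begin{equation}\label{e:expresses}
d_q(w,v)\leq1\ \text{ if }\eps(w,v),\qquad d_q(w,v)=N\ \text{ otherwise}.
\end{equation}
\end{definition}

\noindent
An ordinary formula counts as graded, with degrees $0$ and $N$. Connectives and quantifiers act on lists member by member, so $\land,\forall$ take minima and $\lor,\exists$ take maxima. Let $q^+$ and $q^-$ be the ordinary abstracts with matrices $\phi^N$ and $\phi^1$, the strict and the generous readings of $q$. Then $q^+\incl q^-$ is valid, and
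\begin{equation}\label{e:gap}
d_q(w,v)<N\quad\text{iff}\quad q^+(w)\incl q^-(v).
\end{equation}

Copying and composing strategies show that $d_q(w,w)=0$ and that $d_q$ obeys the triangle inequality. So whatever is expressed on a scale $N\geq3$ is a preorder. We will prove the converse.

The obstacle is that transitivity is an entailment about three worlds, any two of which are mentioned together. A Craig interpolant for it still speaks of two worlds, whereas a question must speak of one. The next theorem supplies interpolants that speak of one world each.

\begin{theorem}[Interpolation around a cycle]\label{t:cycle}
Let $n\geq1$, and let $K_0,\dots,K_n$ be finite vocabularies, any two of which share exactly the rigid symbols. Let $\alpha_i$ be a sentence of $K_{i-1}\cup K_i$ for $1\leq i\leq n$, and $\gamma$ a sentence of $K_0\cup K_n$. Each sentence may also have private symbols that occur nowhere else. Then $\alpha_1,\dots,\alpha_n\models\gamma$ iff there are abstracts $s_0,\dots,s_n$ of one shape, with $s_i$ in $K_i$, such that
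\[
\alpha_i\models s_{i-1}\incl s_i\quad(1\leq i\leq n)
\qquad\text{and}\qquad
s_0\incl s_n\models\gamma.
\]
\end{theorem}

The idea is to turn a proof into a dialogue in which each sentence is responsible for certain moves. The abstract $s_i$ describes this dialogue with the moves of $\alpha_1,\dots,\alpha_i$ existential and the rest universal. Passing from $s_{i-1}$ to $s_i$ changes only the moves of $\alpha_i$, which are the moves that a model of $\alpha_i$ can supply.

\begin{proof}
From right to left, use the transitivity of inclusion. For the other direction put $\alpha_0=\neg\gamma$, so that $\alpha_0,\dots,\alpha_n$ are jointly unsatisfiable.

\emph{The dialogue.} Rewrite the sentences so that their atoms are unnested, and read $\approx$ and the graphs $f(\vec x)\approx y$ as ordinary predicates. Unsatisfiability survives this reading if we add axioms saying that $\approx$ is a congruence, that graphs are total and functional, and that the sorts of bits and tuples are as intended. These axioms hold in all intended structures, and each involves at most one non-logical symbol. Conjoin each axiom to a sentence that is allowed to use its symbol.

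Put each $\alpha_i$ in prenex form and Skolemize it with function symbols of its own. Give $\alpha_0$ an extra constant of each sort in use. By Herbrand's theorem, some finite set of ground instances is propositionally unsatisfiable. List all ground terms up to some size as $h_1,\dots,h_m$, in order of size, so that every term used in these instances is included. Say that position $p$ \emph{belongs to} $i$ if the head symbol of $h_p$ comes from $\alpha_i$. Let $\beta_i(\vec x)$ be the conjunction of the chosen instances of $\alpha_i$, with each argument $h_p$ of an atom replaced by a variable $x_p$. Then:
\begin{itemize}
\item[(H1)] $\beta_0\land\dots\land\beta_n$ is propositionally unsatisfiable.
\item[(H2)] If values for $x_1,\dots,x_m$ are chosen in order in a model of $\alpha_i$, then a player who controls the positions belonging to $i$ can make $\beta_i$ true.
\end{itemize}
For (H2), expand the model with Skolem functions. If $h_p=g(h_{p_1},\dots,h_{p_r})$ belongs to $i$, play the value of $g$ at the values already given to $x_{p_1},\dots,x_{p_r}$. Each conjunct of $\beta_i$ becomes a true instance of the Skolem form.

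\emph{The matrices.} Let $\vec\sigma$ contain a bit variable $\sigma_B$ for each non-rigid $K_0$-atom $B$ in $\beta_0,\dots,\beta_n$. For $1\leq i\leq n$, let $T_i$ be the set of truth assignments to those atoms of $\beta_0,\dots,\beta_n$ that are non-rigid $K_{i-1}$-atoms or are private to $\alpha_i$. Define
\[
\theta_0=\bigwedge_B(B\liff\sigma_B\approx1),
\qquad
\theta_i=\bigvee_{\tau\in T_i}(\theta_{i-1}\land\beta_i)^\tau,
\]
where the superscript replaces atoms by $\top$ or $\bot$. Thus $\theta_i(\vec x,\vec\sigma)$ is in $K_i$, and
\begin{equation}\label{e:theta}
\theta_{i-1}\land\beta_i\models\theta_i,
\qquad
\theta_0\land\theta_n\land\beta_0\models\bot.
\end{equation}
For the first entailment, let $\tau$ give the actual truth values. For the second, suppose that all three formulas hold. Unfolding $\theta_n$ gives $\tau_n\in T_n,\dots,\tau_1\in T_1$. Their domains are disjoint. Together with the actual values of all remaining atoms, they satisfy $\theta_0\land\beta_1\land\dots\land\beta_n$. Since $\theta_0$ also actually holds, $\tau_1$ gives the non-rigid $K_0$-atoms their actual values. So the same assignment satisfies $\beta_0$, contrary to (H1).

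\emph{The abstracts.} Put
\begin{equation}\label{e:si}
s_i=\A x_1^a\,\E x_1^e\cdots\A x_m^a\,\E x_m^e\,
\{(\vec z,\vec\sigma)\mid\vec z\approx\vec x\land\theta_i(\vec x,\vec\sigma)\}.
\end{equation}
If $p$ belongs to one of $1,\dots,i$, then $x_p$ stands for $x_p^e$, and we call $p$ \emph{existential} in $s_i$. Otherwise $x_p$ stands for $x_p^a$, and $p$ is \emph{universal}. Duplicator has two basic moves in a game between such abstracts.
\begin{itemize}
\item If $p$ has the same kind on both sides, she can copy Spoiler's value of $x_p$.
\item If $p$ is universal on the left and existential on the right, she chooses both values of $x_p$ herself.
\end{itemize}

Consider $s_{i-1}\incl s_i$ in a model of $\alpha_i$. The positions that change kind are those belonging to $i$. There she plays the value given by (H2) on both sides, and elsewhere she copies. The two values of $\vec x$ end up equal and satisfy $\beta_i$, so she wins by~\eqref{e:theta}.

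Finally, consider $s_0\incl s_n$ in a model of $\alpha_0$. The positions belonging to $0$ are universal on the right, so Spoiler controls them. By (H2) he can make the right value of $\vec x$ satisfy $\beta_0$. The final set on the left has exactly one element. If it were also in the set on the right, the two values of $\vec x$ would be equal and $\theta_0\land\theta_n\land\beta_0$ would hold. So Spoiler wins.
\end{proof}

Any three vocabularies overlap in the required way, if we call a symbol rigid when it occurs in all three. So every first order inference from two premises can be routed through a single rule, the transitivity of inclusion.

\begin{corollary}
For any first order sentences, $\alpha,\beta\models\gamma$ iff there are abstracts $r,s,t$ of one shape such that
\[
\alpha\models r\incl s,\qquad\beta\models s\incl t,\qquad r\incl t\models\gamma,
\]
where $r$ uses only non-logical symbols common to $\gamma$ and $\alpha$, $s$ only those common to $\alpha$ and $\beta$, and $t$ only those common to $\beta$ and $\gamma$.
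\end{corollary}

Obtaining interpolants from Herbrand's theorem goes back to Craig (1957), and describing a hypothetical structure by a game to Svenonius (1965). Other interpolation theorems for several formulas treat propositional logic (Milovich 2016) or vocabularies that all meet in one common part (Kruckman, Tran and Walsberg 2018).

The following lemma packs a chain of abstracts into one question by letting them fade out, one degree at a time.

\begin{lemma}\label{l:fade}
Let $\eps$ be reflexive given $\chi$, and consider worlds satisfying $\chi$. Let $q_0,\dots,q_{N-1}$ be questions of one shape on scale $N$, with matrices $\phi_i$, such that $\eps(w,v)$ implies $q_i^-(w)\incl q_{i+1}^+(v)$ for all $i<N-1$. Form $q$ by putting $\E\iota$ before their prefix and taking the matrix
\[
\bigvee_{i<N}\bigl(\iota\text{ codes }i\;\land\;(N-i)\;\land\;\phi_i\bigr).
\]
Here $N-i$ is a constant degree, and the coding maps the values of a bit tuple $\iota$ onto $\{0,\dots,N-1\}$. Then $\eps(w,v)$ implies $d_q(w,v)\leq1$, and $d_q(w,v)<N$ implies $q_0^+(w)\incl q_{N-1}^-(v)$.
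\end{lemma}

\begin{proof}
Suppose $\eps(w,v)$, and let Spoiler open with $i$. If $i=N-1$, all left degrees are at most $1$. Otherwise Duplicator replies $i+1$ and follows a strategy for $q_i^-(w)\incl q_{i+1}^+(v)$. Wherever the left degree is positive, it is at most $N-i$ and the right degree is $N-i-1$.

Suppose $d_q(w,v)<N$, and let $j$ be her reply to $0$. Then $q_0^+(w)\incl q_j^-(v)$. Since $\eps(v,v)$, we also have $q_i^-(v)\incl q_{i+1}^+(v)\incl q_{i+1}^-(v)$ for all $i<N-1$.
\end{proof}

\begin{theorem}[Normal form]\label{t:form}
Let $\eps$ be a sentence of $L\cup L^*$. Given any context $\chi$:
\begin{enumerate}
\item $\eps$ is reflexive iff some question on scale $2$ expresses it.
\item For each $N\geq3$, $\eps$ is a first order preorder iff some question on scale $N$ expresses it.
\end{enumerate}
In particular, $\eps$ is a first order partition iff one question on scale $3$ expresses both $\eps$ and its converse.
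\end{theorem}

\begin{proof}
From right to left, use $d_q(w,w)=0$ and the triangle inequality. Conversely, let $K_0,\dots,K_{N-1}$ be copies of $L$ that share the rigid symbols. Let $\alpha_i$ say $\chi\land\chi^*\land\eps$ of copies $i-1$ and $i$, and let $\gamma$ say $\eps$ of copies $0$ and $N-1$. The $\alpha_i$ entail $\gamma$, trivially if $N=2$ and by transitivity otherwise. Read the abstracts of Theorem~\ref{t:cycle} in $L$, and apply Lemma~\ref{l:fade} with $q_i=s_i$.
\end{proof}

The construction is effective, since the Herbrand instances can be found by search. Like the characterization of Shan and ten Cate, this one holds modulo logical equivalence. Condition~\eqref{e:expresses} asks that $\eps$ be equivalent both to $d_q\leq1$ and to $d_q<N$, and not every question meets it for some $\eps$. With a set of questions there is a reading that is transitive without any such condition. It also covers relations defined by infinitely many sentences.

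\begin{corollary}
Let a set $\Gamma$ of sentences of $L\cup L^*$ define a preorder on the models of a theory, on every domain. Then there is a set $\Phi$ of questions such that two models $w,v$ are related iff $\sup_{q\in\Phi}d_q(w,v)$ is finite.
\end{corollary}

\begin{proof}
Fix $\gamma\in\Gamma$ and $N\geq2$. By compactness, the entailment in the last proof holds for this $\gamma$, with $\eps$ and $\chi$ finite conjunctions from $\Gamma$ and from the theory. The resulting question has distance at most $1$ on related pairs of models, and distance $N$ where $\gamma$ fails. Collect these questions for all $\gamma$ and $N$.
\end{proof}

The closest analogues that we know are in descriptive set theory. Louveau and Rosendal (2005) reduce every analytic preorder to a simulation between infinite trees, using a normal form that counts steps. Rosendal (2005) reduces every Borel preorder to a transfinite iterate of the Hoare ordering. Theorem~\ref{t:form} gives a single finite expression that works on all domains.

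\section{A syntactic characterization of entailment and answerhood}
\label{s:entailment}

The variables in the prefix of a question need not keep their values from one world to the next. A development must therefore use them only in the way that the prefix does.

\begin{definition}[Development]
Fix a shape $\Q_1y_1\cdots\Q_ky_k\{z\mid\cdot\}$ and a placeholder predicate $X$. Divide variables into \emph{plain} and \emph{hidden} ones. A hidden variable has a level $l\in\{1,\dots,k\}$, the sort of $y_l$, and, if $l>1$, a parent of level $l-1$. Consider the formulas
\[
\vartheta::=\rho\mid j\mid X(u_1,\dots,u_k,x)\mid\vartheta\land\vartheta\mid\vartheta\lor\vartheta\mid\exists y\,\vartheta\mid\forall y\,\vartheta.
\]
Here $\rho$ has only rigid symbols and plain variables, $j$ is a constant degree, $x$ is plain, and each $u_l$ is hidden, of level $l$, with parent $u_{l-1}$ if $l>1$.

A \emph{scheme} is such a formula, or an abstract with such a matrix and a plain abstracted variable, subject to one restriction. Each hidden variable of level $l$ is bound exactly once, in the scope of its parent's binder: by $\exists$ or $\E$ if $\Q_l=\E$, and by $\forall$ or $\A$ if $\Q_l=\A$. A \emph{development} of a question of this shape with matrix $\phi$ is the result $\Theta[\phi]$ of putting $\phi$ for $X$ in a scheme $\Theta$.
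\end{definition}

\noindent
For example, let $\phi(t,t',x,b)$ be the second matrix in~\eqref{e:examples}, and let the rigid constant $c$ name John. \emph{John is on duty again and again} is the development $\forall t\exists t'\,\phi(t,t',c,1)$, where rigid terms as arguments abbreviate plain variables equated to them. The hidden variable $t$ may not be bound by $\exists$, so this construction does not yield \emph{John is on duty at some time}.

A scheme is \emph{crisp} if it has no constant degrees. For a crisp scheme, the $j$th member of $\Theta[\phi]$ is just $\Theta[\phi^j]$.

\begin{theorem}\label{t:sound}
Let $d_q(w,v)=j$. Every question that is a development of $q$ has distance at most $j$ on $(w,v)$. For every graded formula that is a development of $q$, and every assignment, the degree at $w$ exceeds the degree at $v$ by at most $j$.
\end{theorem}

\begin{proof}
Fix a strategy for $q$ with loss at most $j$. Say that a left and a right assignment \emph{match} if they agree on plain variables and, for each hidden variable assigned, its values and those of its ancestors form a partial play that follows the strategy.

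Matching assignments extend to a new plain variable by copying, in either direction. They extend to a new hidden variable by the strategy: from left to right if its level has $\E$, and from right to left if it has $\A$. These are the directions that its binder requires. Under matching assignments, an instance of the matrix of $q$ loses at most $j$, while rigid formulas and constants lose nothing. Minima and maxima preserve the bound, so the claim for formulas follows by induction. For a question, Duplicator keeps the assignments matching through the prefix.
\end{proof}

For the converse, we refine Theorem~\ref{t:cycle}. When one of its premises is itself an inclusion, the corresponding step can be made to pass through a development.

\begin{lemma}\label{l:factor}
Suppose that $\alpha_1,\dots,\alpha_n\models\gamma$ as in Theorem~\ref{t:cycle}, and that $I\subseteq\{1,\dots,n\}$ contains no two consecutive numbers. For $i\in I$, let $\alpha_i$ be an inclusion between an abstract in $K_{i-1}$ with matrix $\lambda_i$ and one in $K_i$ with matrix $\mu_i$. Then $s_0,\dots,s_n$ can be chosen together with crisp schemes $\Theta_i$ for these abstracts, so that
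\[
s_{i-1}\incl\Theta_i[\lambda_i]\qquad\text{and}\qquad\Theta_i[\mu_i]\incl s_i
\]
are valid. All the $s_i$ and $\Theta_i$ have one prefix, and the hidden variables of each $\Theta_i$ occur in no other matrix.
\end{lemma}

\begin{proof}
Do the following for each $i\in I$. Add new non-rigid predicates $P$ to $K_{i-1}$ and $R$ to $K_i$, abbreviating $\lambda_i$ and $\mu_i$. Conjoin their definitions, and all axioms for them, to the neighbours $\alpha_{i-1}$ and $\alpha_{i+1}$, where $\alpha_{n+1}$ means $\alpha_0$. At the end we substitute $\lambda_i$ and $\mu_i$ back, which makes the definitions valid. The other axioms can also go to sentences with indices outside $I$. So we may run the proof of Theorem~\ref{t:cycle} with $\alpha_i$ in the Skolem form
\[
\forall e_1\dots e_k\,\forall z\,\bigl(P(\vec a,z)\to R(\vec b,z)\bigr),
\qquad
(a_l,b_l)=
\begin{cases}
(e_l,\;g_l(e_1,\dots,e_l))&\text{if }\Q_l=\E,\\
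(g_l(e_1,\dots,e_l),\;e_l)&\text{if }\Q_l=\A.
\end{cases}
\]

A position $p$ belonging to $i$ has $h_p=g_l(e_1,\dots,e_l)$ for some ground terms $e_1,\dots,e_l$. Let $\hat p<p$ be the position of $e_l$. Introduce a hidden variable $u_p$ of level $l$. If $l>1$, its parent is the hidden variable of the smaller term $g_{l-1}(e_1,\dots,e_{l-1})$. Insert $\Q_lu_p$ just before $\A x_p^a$ in the common prefix~\eqref{e:si}. These quantifiers are vacuous in $s_0,\dots,s_n$, so they do not disturb the inclusions already proved.

In $\Theta_i$, such a position is universal if $\Q_l=\E$ and existential if $\Q_l=\A$. Other positions have the kind that they have in both $s_{i-1}$ and $s_i$. Each conjunct of $\beta_i$ comes from an instance $e_1,\dots,e_k,z$. In its consequent, replace $R$ by $X$, and the first $k$ arguments by the hidden variables of $g_1(e_1),\dots,g_k(e_1,\dots,e_k)$. Call the resulting conjunction $\beta_i^X$. The matrix of $\Theta_i$ is
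\[
\vec z\approx\vec x\;\land\bigvee_{\tau\in T_i}(\theta_{i-1}\land\beta_i^X)^\tau.
\]
Each $\tau$ removes all non-rigid atoms other than those of $X$, including the antecedents in $\beta_i^X$. After simplifying $\top\to\cdot$ and $\bot\to\cdot$, we have a crisp scheme.

In both games below, Duplicator keeps the two values of $\vec x$ equal. She copies at positions that do not belong to $i$, so we only describe a position $p$ of level $l$ that does.

\emph{The game $s_{i-1}\incl\Theta_i[P]$.} If $\Q_l=\E$, she chooses the right $u_p$ and gives it the value of $x_{\hat p}$. Then $p$ is universal on both sides, and she copies. If $\Q_l=\A$, Spoiler chooses the right $u_p$. Then $p$ is universal on the left and existential on the right, and she gives $x_p$ the value of $u_p$. In either case $u_p$ equals the $l$th argument of $P$. So with $P$ for $X$, every conjunct of $\beta_i^X$ is true. If $\theta_{i-1}$ holds, so does the disjunct in which $\tau$ gives the actual truth values.

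\emph{The game $\Theta_i[R]\incl s_i$.} If $\Q_l=\E$, Spoiler chooses the left $u_p$. Then $p$ is universal on the left and existential on the right, and she gives $x_p$ the value of $u_p$. If $\Q_l=\A$, she gives the left $u_p$ the value of $x_{\hat p}$. Then $p$ is existential on both sides, and she copies. In either case $u_p$ equals the $l$th argument of $R$, so the two final sets coincide.
\end{proof}

\begin{theorem}[Entailment]\label{t:entail}
Given $\chi$, let $q$ be any question that expresses $\delta$, and let $\eps$ be a first order preorder. Then $\delta\models_\chi\eps$ iff some development of $q$ expresses $\eps$ given $\chi$.
\end{theorem}

\begin{proof}
Suppose that a development expresses $\eps$. If $\delta(w,v)$, its distance is at most $1$ by Theorem~\ref{t:sound}, and so $\eps(w,v)$.

Conversely, let $q$ have scale $N$ and matrix $\phi$, and take copies $K_0,\dots,K_n$ of $L$ with $n=2N-1$. For odd $i$, let $\alpha_i$ say that $q^+$ in copy $i-1$ is included in $q^-$ in copy $i$. For even $i$, let it say $\chi\land\chi^*\land\eps$ of these copies. Let $\gamma$ say $\chi\land\chi^*\to\eps$ of copies $0$ and $n$. If the premises and the antecedent of $\gamma$ hold, then every copy satisfies $\chi$. The odd premises then give $\delta$ by~\eqref{e:gap}, and hence $\eps$. By transitivity, the premises entail $\gamma$.

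Apply Lemma~\ref{l:factor} to the odd premises, and put $q_i=\Theta_{2i+1}[\phi]$ for $i<N$. Read all abstracts in $L$. If $\eps(w,v)$ and $i<N-1$, then
\[
q_i^-(w)\incl s_{2i+1}(w)\incl s_{2i+2}(v)\incl q_{i+1}^+(v).
\]
If $q_0^+(w)\incl q_{N-1}^-(v)$, then $s_0(w)\incl s_n(v)$, and so $\eps(w,v)$. Thus the question that Lemma~\ref{l:fade} forms from the $q_i$ expresses $\eps$. It is a development of $q$, with $\iota$ plain.
\end{proof}

For answers we can do without a prefix.

\begin{lemma}\label{l:separate}
Let $s,t$ be abstracts in $L$ of one shape, with matrices $\lambda,\mu$, and let $\alpha,\beta$ be $L$-sentences. If $\alpha\land(s\incl t^*)\land\beta^*$ is unsatisfiable, then there is a crisp scheme $\vartheta$, which is a sentence, such that $\alpha\models\vartheta[\lambda]$ and $\beta\models\neg\vartheta[\mu]$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:factor} to the three conjuncts, with $\gamma=\bot$ and $I=\{2\}$. Here $K_1=L$, $K_2=L^*$, and $K_0,K_3$ contain only the rigid symbols. Let $\vartheta$ be $s_0\incl\Theta_2$. This is a scheme, because $s_0$ is rigid, and an inclusion binds the right-hand variables of $\E$ by $\exists$ and those of $\A$ by $\forall$.

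A model of $\alpha$ satisfies $s_0\incl s_1\incl\Theta_2[\lambda]$. A model of $\beta^*$ satisfies $\Theta_2[\mu^*]\incl s_2\incl s_3$. Since $s_0\incl s_3$ is unsatisfiable, it falsifies $\vartheta[\mu^*]$. Now remove the primes.
\end{proof}

\begin{theorem}[Answerhood]\label{t:answer}
Let $q$ express $\delta$ given $\chi$. A formula $\psi(\vec y)$ is an answer to $\delta$ given $\chi$ iff it is equivalent given $\chi$ to a development of $q$, in the sense that the two always have the same degree.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:sound}, a development cannot fall from degree $N$ to degree $0$ along $\delta$. Conversely, let $\psi$ be an answer, and let $\vec c$ be new rigid constants. By~\eqref{e:gap}, Lemma~\ref{l:separate} applies to $q^+$, $q^-$, $\alpha=\chi\land\psi(\vec c)$ and $\beta=\chi\land\neg\psi(\vec c)$. With $\phi$ the matrix of $q$, the development $\vartheta[\phi]$ has degree $N$ where $\alpha$ holds and degree $0$ where $\beta$ holds. Replace $\vec c$ by plain variables $\vec y$.
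\end{proof}

Take $q=\{(\vec x,b)\mid\phi\liff b\approx1\}$, with only function symbols rigid. Expanding the quantifiers over bits then gives back the theorem of Shan and ten Cate. Taking $q=\{\vec x\mid\phi\}$ instead gives the positive developments, as in Lyndon (1959). Lemma~\ref{l:separate} is an interpolation theorem along a relation in the sense of Barwise and van Benthem (1999), and our restriction on hidden variables resembles the one on set variables in topological logic (Flum and Ziegler 1980). What Theorem~\ref{t:form} adds is that this one grammar serves for every reflexive first order relation.

In particular, it serves for inquisitive first order logic, with identity read as real identity. Entailment in that logic is not recursively axiomatizable (Ciardelli and Kontinen 2026). But for any of its sentences $\mu$, the condition that the state $\{w,v\}$ supports $\mu$ is a first order sentence $\delta_\mu$, because implication then quantifies over only four substates (Ciardelli and Grilletti 2022). It is symmetric, and it is reflexive given the context $\chi_\mu$ that says that $\{w\}$ supports $\mu$. Support passes to substates, and a state supports the question $?\psi$ of~\eqref{e:flat} iff all its pairs do. So $\mu$ entails $?\psi$ iff $\psi$ is an answer to $\delta_\mu$ given $\chi_\mu$. Theorems~\ref{t:form} and~\ref{t:answer} now give the following.

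\begin{corollary}
From a sentence $\mu$ of inquisitive first order logic one can compute a question $q$ on scale $2$ such that $\mu$ entails $?\psi$ iff $\psi$ is equivalent, given $\chi_\mu$, to a development of $q$.
\end{corollary}

\section{Comparing kinds of questions}
\label{s:comparing}

Our questions depart from those of Groenendijk and Stokhof in two respects.
\begin{description}
\item[Nesting] A question has a prefix, which may be of any length.
\item[Tolerance] Worlds in one cell may be at distance $1$ rather than $0$.
\end{description}
We show that each is needed for partitions, and then that for preorders the two are linked.

\subsection{Nesting}

\begin{proposition}
For every $k$ there is a first order partition, in the empty context, that no question of depth at most $k$ expresses on any scale.
\end{proposition}

\begin{proof}
A predicate $R(y_1,\dots,y_n,z)$ determines a nested set: collect the sets $\{z:R(\vec y,z)\}$ as $y_n$ varies, then these collections as $y_{n-1}$ varies, and so on. Having the same nested set is a first order partition. On the domain $\mathbb N$ it is the $n$th Friedman--Stanley jump of equality on the reals. By Hjorth, Kechris and Louveau (1998), for each $m$ there is an $n$ such that this relation is not $\mathbf\Pi^0_m$ in the square of any finer Polish topology on the worlds.

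There is a finer Polish topology in which every first order formula with parameters defines a clopen set. By~\eqref{e:gap}, a relation expressed at depth at most $k$ is $\mathbf\Pi^0_{2k+1}$ in its square. Take $m=2k+1$.
\end{proof}

\subsection{Tolerance}

The relation $d_q(w,v)=0$ has the form $s\incl s^*$, where $s$ collects the pairs $(z,j)$ for which $\phi^j$ holds. So does its conjunction with its converse. This form is not general enough. The reason is a phenomenon found by Benedikt and Hrushovski: a first order partition can preserve real numbers without preserving their digits.

\begin{proposition}\label{p:tolerance}
There is a first order partition, in the empty context, that is not equivalent to $s\incl s^*$ for any abstract $s$.
\end{proposition}

\begin{proof}
Take a rigid constant $o$, a rigid unary function $f$, and a non-rigid unary predicate $P$. Let $r_w(a)\in\mathbb R/\mathbb Z$ have as its binary digits the truth values of $Pa,Pfa,Pffa,\dots$ in $w$, and let $c_w(a)$ be the truncation to four digits. Write $\|\cdot\|$ for distance to the nearest integer. The condition that $\|c_w(a)-c_v(a)\|\leq1/8$ for all $a$ is a first order sentence $\eps$.

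Truncation moves a number by at most $1/16$, so $r_w=r_v$ implies $\eps$. Conversely, $\eps$ implies that $\Delta(a)=\|r_w(a)-r_v(a)\|\leq1/4$ for all $a$. Then $\Delta(fa)=2\Delta(a)$ for all $a$, which forces $\Delta=0$. So $\eps$ is the partition $r_w=r_v$.

Suppose that $\eps$ is equivalent to $s\incl s^*$. Let $\alpha$ and $\beta$ say that the digits at $o$ begin with $00$ and with $10$. No cell meets both. By Lemma~\ref{l:separate} and Theorem~\ref{t:sound},some answer $\psi$ follows from $\alpha$ and contradicts $\beta$.

Take the disjoint union of $\mathbb N$ and $\mathbb Z$ as domain, with $f$ the successor and $o$ the zero of $\mathbb N$. Fix $P$ on $\mathbb Z$ so that every finite word occurs infinitely often. By Hanf's (1965) locality theorem, there is a radius such that two countable structures of bounded degree agree on $\psi$ if they realize each type of neighbourhood of that radius equally often. So the truth of $\psi$ depends only on the first $m$ digits on $\mathbb N$, for some $m$. Any two consecutive $m$-digit numerals extend to sequences $u0111\ldots$ and $u1000\ldots$, which give worlds in one cell. Hence $\psi$ has the same truth value in all these worlds, a contradiction.
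\end{proof}

\subsection{Nesting against tolerance}

Theorem~\ref{t:form} makes the tolerance an arbitrarily small fraction of the scale, but its questions get deeper as the scale grows. One might hope to keep the depth fixed and reach tolerance zero with real degrees, as is possible for the last example. For preorders this fails.

Let $C$ be a four-place predicate. For a triple $c$, put $w[c]=\{z:w\models C(c,z)\}$. Define
\[
w\prec v\quad\text{iff}\quad
\forall s\,\exists x\,\forall y\,\exists s'\,\forall x'\,\exists y'\;\;
w[s,x,y]\subseteq v[s',x',y'].
\]
This relation is transitive. Given $u\prec w\prec v$, take $x$ and $s'$ from the first hypothesis, $x'$ from the second, $y'$ from the first, and the remaining witnesses from the second. So ``$w\prec v$ or $w=v$'' is a first order preorder $\preceq$.

\begin{theorem}\label{t:lower}
A question that expresses $\preceq$ on scale $N\geq3$ has depth at least $N-1$. More generally, let the matrix take real degrees, assigned in any way that is invariant under isomorphisms. If the depth is $k\geq1$ and Duplicator can keep her loss at most $\eta$ whenever $w\prec v$, then she can keep it at most $(k+1)\eta$ on some pair with $w\not\preceq v$.
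\end{theorem}

\begin{proof}
The first claim follows from the second, after padding depth $0$ to depth $1$. For the second, work on the domain $\mathbb N$. Call a world \emph{random} if it satisfies all extension axioms for $C$. Finite partial isomorphisms between random worlds extend to isomorphisms. So in a random world, the degree of a tuple depends only on the restriction of $C$ to its entries.

\emph{Links.} A \emph{link} consists of worlds $u,u'$ and functions $X,S,Y$ with
\[
u[s,X(s),y]\subseteq u'[S(s,y),x',Y(s,y,x')]
\]
for all $s,y,x'$. Links form a Polish space. A \emph{partial link} on a finite set $F$ consists of two relations on $F$ and partial functions on $F$, such that the inclusion holds within $F$ whenever its three values are defined. Each partial link extends to a link: make all new tuples false on the left and true on the right, and take all new function values outside $F$. Thus partial links give a base of nonempty open sets. The relation on one side can be extended arbitrarily to new elements, as long as the new tuples on the other side are treated as just described. So both worlds are random in comeagre many links.

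A partial link \emph{secures} a position of the game if Duplicator can keep her loss at most $\eta$ from that position in comeagre many links extending it. The initial position is always secured. If a position is secured and Spoiler moves, then some extension secures some reply. Indeed, the countably many replies give Borel sets of links with random worlds, and one of these sets is non-meagre. If a final position is secured, then the bound $\eta$ holds for the degrees read off from the two finite relations, provided $F$ contains the entries concerned.

\emph{Chains.} Put $n=k+1$. A \emph{chain} on $F$ has relations at levels $0,\dots,n$, and partial functions $X_i,S_i,Y_i$ that form a partial link between levels $i-1$ and $i$. Each inclusion required by a partial link is an \emph{arrow} between triples. An extension of link $i$ extends the chain by the following rule:
\begin{equation}\label{e:rule}
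\text{new tuples are false below level $i-1$ and true above level $i$.}
\end{equation}
All our chains extend the one on $\{0\}$ with empty relations and the single value $X_1(0)=0$. Put $s_0=x_0=y_0=0$. The \emph{trail} of a chain is the sequence $s_1,x_1,y_1,s_2,\dots$, as far as it is defined, where
\[
s_i=S_i(s_{i-1},y_{i-1}),\qquad x_i=X_{i+1}(s_i),\qquad y_i=Y_i(s_{i-1},y_{i-1},x_i).
\]
An arrow can leave $(s,x,y)$ at level $i$ only if $x=X_{i+1}(s)$. By induction, a path of arrows from a triple $(0,x,0)$ at level $0$ to level $n$ passes through $(s_i,x_i,y_i)$ for every $i<n$. It therefore requires $s_n$, which is entry number $3k+1$ of the trail.

\emph{Rounds.} A \emph{state} after $l$ rounds is a chain whose trail has at most $3l$ entries, together with sequences $\vec a_0,\dots,\vec a_n$ of $l$ moves, such that link $i$ secures $(\vec a_{i-1},\vec a_i)$. Suppose that Spoiler makes a move at one end. Visit the links in order from that end, passing each reply on as the next link's Spoiler move. On a visit to link $i$, do two things, using~\eqref{e:rule} each time.
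\begin{enumerate}
\item If the first missing entry of the trail is to come from link $i$, give it a new element as its value, making new tuples false on the left and true on the right.
\item Extend link $i$ so as to secure a reply.
\end{enumerate}
The entries of the trail come from the links $1,2,1,2,3,2,3,4,3,\dots$. Each entry has its predecessor among its arguments and comes from a different link. So a visit lengthens the trail only in its first step, and by at most one entry. The sequence of links has no strictly monotone run longer than three. Hence the round adds at most three entries, and we obtain a state after $l+1$ rounds.

\emph{The pair.} We build $w$ and $v$ on growing finite sets $F$. At each stage we have finitely many states, whose chains live on subsets of $F$ and have end relations agreeing with $w$ and $v$. We keep these \emph{promises}: if one of the chains has a path from $c$ at level $0$ to $c'$ at level $n$, then $w[c]\subseteq v[c']$ within $F$.

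Each of the chains can then be \emph{lifted} to $F$, with the same functions and with ends $w,v$. At an intermediate level, make a new tuple $(c,z)$ true iff there is a path to $c$ from a triple $c_0$ at level $0$ with $z\in w[c_0]$. The promises ensure that the arrows into level $n$ are respected.

Starting from the initial state, interleave the following countably many tasks, letting $F$ exhaust $\mathbb N$.
\begin{itemize}
\item For a state after fewer than $k$ rounds and a Spoiler move, lift the chain, play a round, record the new state, and adopt its end relations. Since $n\geq2$, each use of~\eqref{e:rule} makes the new tuples all false in $w$ or all true in $v$. So the old promises persist, and the new ones hold because we have a chain.
\item Meet an instance of an extension axiom for $w$, making new tuples true in $v$, or one for $v$, making them false in $w$.
\item For given $x$ and $c'$, add a new element $z$ to $w[0,x,0]$ and make all other new tuples false. Then $w[0,x,0]\not\subseteq v[c']$. No promise starts at $(0,x,0)$, because every trail has at most $3k$ entries.
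\end{itemize}
In the limit both worlds are random, and $w\not\preceq v$ by the last kind of task. The states define a strategy for Duplicator. Given a final state and a value of $z$, lift its chain to a finite set containing all entries involved. Each of the $n$ links loses at most $\eta$, so the total loss is at most $n\eta$.
\end{proof}

With $\eta=0$, it follows that no question of finite depth has $\preceq$ as its relation of distance zero, even if its matrix is a formula of continuous logic.

\section{Conclusion}

We extended the syntactic treatment of the partition theory from questions $?\phi$ to every partition that a first order sentence about two worlds can define. There are three characterizations:
\begin{enumerate}
\item such a partition is expressed by a nested question, and its transitivity is an instance of the triangle inequality;
\item the first order partitions that it entails are those expressed by developments of the question;
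\item its answers are the formulas equivalent to developments of the question.
\end{enumerate}
All three come from interpolation around a cycle, which applies to arbitrary first order sentences.

Two matters remain unsettled here. First, Theorem~\ref{t:lower} concerns a preorder, and we have not determined whether a single partition can require depth that grows with the scale. Second, our use of Herbrand's theorem needs transitivity and entailment on all domains. The resulting questions are correct on finite domains too, but we have not characterized the sentences that are transitive on finite domains only.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barwise, J. and J. van Benthem (1999). Interpolation, preservation, and pebble games. \emph{Journal of Symbolic Logic} 64.
\item Benedikt, M. and E. Hrushovski (2024). Model equivalences. arXiv:2406.15235.
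\item Benedikt, M., C. Pradic, and C. Wernhard (2024). Synthesizing nested relational queries from implicit specifications: via model theory and via proof theory. \emph{Logical Methods in Computer Science} 20. arXiv:2212.03085.
\item Ciardelli, I. and G. Grilletti (2022). Coherence in inquisitive first-order logic. \emph{Annals of Pure and Applied Logic} 173.
\item Ciardelli, I. and J. Kontinen (2026). Inquisitive first-order logic is neither compact nor recursively axiomatizable. arXiv:2603.20845.
\item Craig, W. (1957). Linear reasoning. A new form of the Herbrand--Gentzen theorem. \emph{Journal of Symbolic Logic} 22.
\item Flum, J. and M. Ziegler (1980). \emph{Topological Model Theory}. Lecture Notes in Mathematics 769. Springer.
\item Groenendijk, J. (1999). The logic of interrogation. In \emph{Proceedings of SALT IX}.
\item Groenendijk, J. and M. Stokhof (1984). \emph{Studies on the Semantics of Questions and the Pragmatics of Answers}. Ph.D. thesis, Universiteit van Amsterdam.
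\item Hanf, W. (1965). Model-theoretic methods in the study of elementary logic. In \emph{The Theory of Models}. North-Holland.
\item Hjorth, G., A. S. Kechris, and A. Louveau (1998). Borel equivalence relations induced by actions of the symmetric group. \emph{Annals of Pure and Applied Logic} 92.
\item Kruckman, A., M. C. Tran, and E. Walsberg (2018). Interpolative fusions I. arXiv:1811.06108.
\item Louveau, A. and C. Rosendal (2005). Complete analytic equivalence relations. \emph{Transactions of the American Mathematical Society} 357.
\item Lyndon, R. C. (1959). An interpolation theorem in the predicate calculus. \emph{Pacific Journal of Mathematics} 9.
\item Milovich, D. (2016). Team games, hypergraph spaces, and projective Boolean algebras. arXiv:1607.07944.
\item Rosendal, C. (2005). Cofinal families of Borel equivalence relations and quasiorders. \emph{Journal of Symbolic Logic} 70.
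\item Shan, C.-c. and B. ten Cate (2002). The partition semantics of questions, syntactically. In \emph{Proceedings of the Seventh ESSLLI Student Session}.
\item Svenonius, L. (1965). On the denumerable models of theories with extra predicates. In \emph{The Theory of Models}. North-Holland.
\end{list}

\end{document}
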